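# DeBatch: The Breakdown Batch Size of Noise-Robust Stochastic Gradient Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-robust optimizers such as AdaTerm receive only the average gradient of each mini-batch. If a fraction $\varepsilon$ of the data is corrupted and the batch size $b$ exceeds $(\ln 2)/\varepsilon$, most of these averages are corrupted, and guarantees based on rejecting aberrant gradients no longer apply. We determine what an arbitrary optimizer can achieve in this regime. Given $n$ mini-batch gradients, there is a sharp transition at
$$b^\star=\frac{\ln n}{2\ln\frac1{1-2\varepsilon}},$$
for every fixed dimension and every $\varepsilon<1/2$. Below $b^\star$, a new estimator, DeBatch, recovers the clean gradient with error $O(\sigma\sqrt\varepsilon)$ against arbitrary outliers, where $\sigma^2$ bounds the clean covariance. This order is optimal even with access to the individual gradients, and the error has no dimension factor. Above $b^\star$, every method has unbounded worst-case error, even on a one-dimensional quadratic with noiseless clean data. The two regimes are separated by $O(\varepsilon^{-1}\ln(d\ln n))$ in dimension $d$. Under a fourth-moment bound, a polynomial-time algorithm approaches the same exponent.

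**Keywords:** Robust optimization; Stochastic gradient descent; Batch size; Huber contamination; Characteristic function

## 1. Introduction

Training data are often mislabeled or otherwise corrupted. A convenient place to defend against this is the optimizer, because such a defense requires no change to the model, the loss or back-propagation. The t-momentum [2] and AdaTerm [1] follow this approach. They fit a Student's t-distribution to the stream of stochastic gradients and give little weight to the improbable ones.

An optimizer, however, sees only averages over mini-batches. Ilboudo, Kobayashi and Matsubara [1] list the resulting dependence on batch size as a drawback of the whole approach, and they observe that robust optimizers degrade as the batch grows. They also call for a theory in which the robustness of different optimizers can be compared. This raises a basic question: up to what batch size can *any* optimizer remove the effect of corrupted data?

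Two answers suggest themselves. The first is that most batches must be clean, which requires $\varepsilon b=O(1)$. The second is that it suffices to wait for a few clean batches, which takes about $(1-\varepsilon)^{-b}$ steps. Both are wrong. The number of steps needed is $(1-2\varepsilon)^{-2b}$, up to factors polynomial in $\varepsilon b$ and nearly linear in the dimension. For small $\varepsilon$, this is about the fourth power of the waiting time for a clean batch.

This paper makes four contributions:

1. An estimator with optimal, dimension-free error from mini-batch gradients, against arbitrary outliers, when almost every batch is corrupted.
2. A lower bound for all optimizers with the same exponent.
3. A polynomial-time estimator that approaches this exponent under a moment bound.
4. Adaptation to an unknown noise ratio, and a convergence guarantee for smooth nonconvex losses.

## 2. Problem statement

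### 2.1. Optimization problem

The goal is to minimize
$$\mathcal L(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta;z),\qquad \theta\in\mathbb R^d.$$
Data are drawn from Huber's mixture $(1-\varepsilon)\mathcal D+\varepsilon\mathcal E$ [3], where $\mathcal E$ is arbitrary. This includes sampling with replacement from a finite dataset in which a fraction $\varepsilon$ of the points was inserted by an adversary.

### 2.2. SGD optimizer

At step $j$, the optimizer chooses $\theta_j$ and receives only
$$g_j=\frac1b\sum_{l=1}^b\nabla_\theta\ell(\theta_j;z_{j,l}),$$
where the $z_{j,l}$ are fresh independent draws. The optimizer may be randomized, and its memory and computation are unrestricted. SGD, Adam and AdaTerm are special cases.

## 3. Previous work

### 3.1. Robust statistics of mini-batch gradients

**Overview.** The t-momentum and AdaTerm treat each $g_j$ as a point that may be an outlier. So do median-of-means methods [4, 5, 6] and robust aggregation of buckets or clusters [7, 8]. In one dimension, median-of-means attains the optimal error $O(\sigma\sqrt\varepsilon)$ with blocks of size slightly below $1/(2\varepsilon)$ [6].

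**Limitations.** The fraction of corrupted batches is $1-(1-\varepsilon)^b$, which exceeds $1/2$ once $\varepsilon b>\ln2$. For example, if clean gradients equal $0$ and corrupted ones equal $M$, the median of $g_j$ is then at least $M/b$. List decoding [9] tolerates a corrupted majority, but it returns only a list of candidates.

### 3.2. Robust statistics of individual gradients

**Overview.** From $N$ individual samples with covariance at most $\sigma^2I$, the minimax error is of order $\sigma(\sqrt\varepsilon+\sqrt{d/N})$; see [10]. Efficient high-dimensional estimators were developed in [11, 12, 13]. They have been applied to gradients [14] and to streams [15].

**Limitations.** These methods inspect individual samples. The same is true of learning from untrusted batches [16], where whole batches are either clean or corrupted.

### 3.3. Decompounding and Fourier methods

**Overview.** Recovering a law from sums of its samples is the subject of decompounding [17] and of estimation from grouped data [18]. A standard tool is a root or logarithm of the empirical characteristic function. Coca [19] estimates the drift and jump law of a compound Poisson process, and notes in [20] that his rates deteriorate when the sampling interval grows logarithmically. Duval [21] proves impossibility results for long intervals. Characteristic functions also give upper and lower bounds under mean-shift contamination [22, 23, 24]. We borrow from that literature the idea of making two characteristic functions agree on an interval.

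**Limitations.** The mean-shift results concern individual observations. To our knowledge, no decompounding result identifies the exponential cost of aggregation uniformly over arbitrary outlier laws.

### 3.4. Contributions

Table 1 summarizes the comparison.

**Table 1.** Guarantees for fixed $d$ and $\varepsilon$, as $n\to\infty$.

| Method | Observations | Batch size | Error |
|---|---|---|---|
| AdaTerm [1] | averages | any | no bound under contamination |
| Median-of-means [6], $d=1$ | averages | $b<1/(2\varepsilon)$ | $O(\sigma\sqrt\varepsilon)$ |
| Per-sample estimators [10] | all gradients | not applicable | $O(\sigma\sqrt\varepsilon)$ |
| DeBatch | averages | $b\le(1-o(1))b^\star$ | $O(\sigma\sqrt\varepsilon)$ |
| Any method | averages | $b\ge(1+o(1))b^\star$ | unbounded |

## 4. Derivation of DeBatch

### 4.1. The statistical model

If $\theta$ is held fixed for $n$ steps, the problem becomes one of estimating $\mu=\nabla\mathcal L(\theta)$.

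**Assumption 4.1.**

1. Fix $\gamma\in(0,1)$. The noise ratio satisfies $0<\varepsilon\le(1-\gamma)/2$, and $\sigma>0$.
2. The law $P$ of one gradient belongs to
$$\mathcal P(\mu)=\{(1-\varepsilon)D+\varepsilon Q:\ \mathbb E_DX=\mu,\ \operatorname{Cov}_D X\preceq\sigma^2I,\ Q\text{ arbitrary}\}.$$
3. The sums $S_j=bg_j$, $j=1,\dots,n$, are independent with law $P^{*b}$, and $n\ge2$.

Throughout, we write
$$\lambda=\varepsilon b,\qquad \rho=(1-2\varepsilon)^b\in[e^{-2\lambda/\gamma},e^{-2\lambda}].$$
Thus $\lambda$ is the expected number of outliers in a batch. Positive constants $C,c$ depend only on $\gamma$, unless stated otherwise, and may change between occurrences.

### 4.2. Recovering the phase

We first explain the idea for $d=1$. Let $\phi_P$ be the characteristic function of $P$. The number $e^{-i\mu t}\phi_P(t)$ lies within $\varepsilon+\sigma^2t^2/2$ of $1-\varepsilon$. Hence the phase of $\phi_P$ at $t\approx\sqrt\varepsilon/\sigma$ determines $\mu$ up to $O(\sigma\sqrt\varepsilon)$.

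The data give an estimate of $\phi_P^b$. Its modulus can be as small as about $\rho$, and resolving a number of that size takes $\rho^{-2}$ observations.

The difficulty is that $\phi_P^b$ reveals its phase only modulo $2\pi$. When two laws have distant clean means, the difference of their phases must pass through an odd multiple of $\pi$, and there the two functions differ visibly. With unbounded outliers, however, the phase has no uniform modulus of continuity. The crossing might then be too brief to detect.

Lemma A.1 rules this out: the crossing occupies a set of frequencies of relative measure at least $e^{-O(\lambda)}$. An $L^q$ norm with $q\asymp\lambda$ detects such a set while losing only a constant factor, and it can be estimated uniformly over all distributions.

### 4.3. Algorithm

Set
$$T=\frac{\sqrt{\gamma\varepsilon/6}}{\sigma},\qquad q=2\lceil15\lambda/\gamma\rceil.$$
Let $\omega$ be the Cauchy law with density $T/(\pi(T^2+t^2))$. For bounded continuous $f:\mathbb R^d\to\mathbb C$, define
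$$\|f\|_*=\sup_{\|v\|=1}\Big(\int|f(tv)|^q\,d\omega(t)\Big)^{1/q}.$$
DeBatch is a minimum-distance estimator in the sense of [25].

> **Algorithm 1 (DeBatch).**
> 1. Form $\hat\phi(t)=n^{-1}\sum_{j=1}^n e^{i\langle t,S_j\rangle}$ for $t\in\mathbb R^d$.
> 2. Find $\mu'$ and $P'\in\mathcal P(\mu')$ with $\|\hat\phi-\phi_{P'}^b\|_*<\rho/12$.
> 3. Return $\hat\mu=\mu'$, or $0$ if no such pair exists.

Weak convergence of $P'$ implies convergence of $\phi_{P'}^b$ in $\|\cdot\|_*$. The search can therefore run over a fixed countable weakly dense family, which makes the estimator measurable.

### 4.4. Behavior analysis

#### 4.4.1. Robustness analysis

The three theorems below are proved in Appendices A–C, and the corollaries in Appendix D. Assumption 4.1 is in force, and $\delta\in(0,1)$.

**Theorem 4.2 (Upper bound).** Suppose that $\lambda\ge1$ and
$$n\ \ge\ C\,(1-2\varepsilon)^{-2b}\,\big(d\lambda\ln n+\ln(1/\delta)\big).\tag{1}$$
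For every $\mu$ and every $P\in\mathcal P(\mu)$, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\|\hat\mu-\mu\|\le60\gamma^{-3/2}\sigma\sqrt\varepsilon .$$

**Theorem 4.3 (Lower bound).** Suppose that $\lambda\ge C$ and
$$n\ \le\ \lambda^{-C}(1-2\varepsilon)^{-2b}.\tag{2}$$
For every $M>0$, there are two laws on $[-M,M]$ of the form $P_i=(1-\varepsilon)\delta_{\mu_i}+\varepsilon Q_i$, $i=0,1$, with the following property. For every estimator, under at least one of the two laws,
$$\Pr\big(|\hat\mu-\mu_i|\ge\varepsilon M/\lambda^9\big)\ge1/3 .$$

The plain average has bias at most $2\varepsilon M$ on such data. In regime (2), therefore, no method improves on this bias in the worst case by more than a power of $\lambda$.

**Corollary 4.4 (Breakdown batch size).** Let $n\ge16$ and $b^\star=\ln n\big/\big(2\ln\frac1{1-2\varepsilon}\big)$.

1. If $1/\varepsilon\le b\le b^\star-C\varepsilon^{-1}\ln(d\ln n)$, DeBatch has error at most $C\sigma\sqrt\varepsilon$ with probability at least $1-1/n$.
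2. If $b\ge b^\star+C\varepsilon^{-1}\ln\ln n$, then for every estimator and every $R$, some admissible law forces error at least $R$ with probability at least $1/3$.

Algorithm 1 is not computationally efficient. A moment bound removes this drawback.

**Theorem 4.5 (Polynomial time).** Fix $\kappa\in(0,1]$. Suppose that $\lambda\ge1$ and $\mathbb E_P\|X\|^4\le M^4$ for a known $M\ge\sigma$. There is an algorithm with error at most $C\sigma\sqrt\varepsilon$, with probability at least $1-\delta$, that uses at most
$$\Big(\frac{dbM}{\sigma\delta}\Big)^{C}(1-2\varepsilon)^{-2(1+\kappa)b}$$
batches and arithmetic operations. Here $C$ depends on $\gamma$ and $\kappa$.

The laws in Theorem 4.3 satisfy this moment bound. Taking $M$ to be $\sigma$ times a large power of $b$ shows that the exponent $2(1+\kappa)$ cannot be replaced by a constant below $2$.

One aim of AdaTerm is to adapt to an unknown noise ratio. Below the threshold, this is possible at almost no cost.

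**Corollary 4.6 (Unknown noise ratio).** Suppose that $\lambda\ge1$ and (1) holds, and that the true noise ratio is an unknown $\varepsilon_*\in[0,\varepsilon]$. There is an estimator, not depending on $\varepsilon_*$, such that with probability at least $1-\delta\log_2(2nb)$,
$$\|\hat\mu-\mu\|\le C\sigma\left(\sqrt{\varepsilon_*}+\sqrt{\frac{d\ln n+\ln(1/\delta)}{nb}}\right).$$

Up to logarithms in the second term, this is the minimax rate for an observer of all $nb$ individual gradients.

#### 4.4.2. Convergence analysis

**Corollary 4.7.**

1. Let $\mathcal L$ be bounded below with $L$-Lipschitz gradient. Suppose that at every $\theta$ the clean gradient has mean $\nabla\mathcal L(\theta)$ and covariance at most $\sigma^2I$. If $\lambda\ge1$ and (1) holds, there is an optimizer that takes $Kn$ steps and, with probability at least $1-K\delta$, returns $\theta$ with
$$\|\nabla\mathcal L(\theta)\|\le\sqrt{2L(\mathcal L(\theta_1)-\inf\mathcal L)/K}+C\sigma\sqrt\varepsilon.$$
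2. Let $\ell(\theta;z)=(\theta-z)^2/2$, and suppose that $\lambda\ge C$ and (2) holds. For every optimizer that takes $n$ steps and every $M>0$, there is an instance with data in $[-M,M]$ and noiseless clean data on which its output satisfies $|\nabla\mathcal L(\theta)|\ge\varepsilon M/\lambda^9$ with probability at least $1/3$.

## 5. Discussion

### 5.1. Performance and drawbacks of DeBatch

For $\varepsilon=0.1$, most batches are clean only if $b\le6$. The leading factor $(1-2\varepsilon)^{-2b}$ is about $1.6\times10^6$ at $b=32$, and about $4\times10^{49}$ at $b=256$.

The last setting is that of the noisy CIFAR-100 experiment in [1], where all six optimizers have accuracies between $0.6797$ and $0.6815$. Theorem 4.3 is consistent with this observation but does not explain it, since the theorem concerns worst-case outliers. It does show that a general guarantee at large batch sizes needs further assumptions on the outliers or more information than the batch average.

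Our estimators establish what is possible and are not proposed for practical training. They hold the parameters fixed for many steps and need an upper bound on $\sigma$. We report no experiments. We also do not prove a polynomial-time guarantee without a moment bound.

### 5.2. Gap in very high dimension

Corollary 4.4 is sharp to first order whenever $d=n^{o(1)}$. For larger $d$, some dependence on the dimension is necessary.

Take $D=N(\mu,\sigma^2I)$ and $Q=N(0,R^2I)$. By revealing the number of outliers in a batch, we see that the Kullback–Leibler divergence between the batch laws for two means is at most
$$\tfrac12\|\mu-\mu'\|^2\big(b(1-\varepsilon)^b\sigma^{-2}+b^2R^{-2}\big).$$
For large $R$, the usual Fano argument shows that error $O(\sigma\sqrt\varepsilon)$ requires $n\ge cd(1-\varepsilon)^{-b}/\lambda$.

Together with (1), this shows that the largest admissible $\lambda$ has order $\ln(n/d)$, up to an additive $O(\ln\ln n)$. The leading constant remains open when $d$ is a power of $n$.

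## 6. Conclusion

Robust optimization from mini-batch gradients undergoes an all-or-nothing transition. Up to about $b^\star$, averaging costs essentially nothing in statistical accuracy, even though clean batches may be polynomially rare. Beyond about $b^\star$, no optimizer has a bounded error guarantee. Methods that need a clean majority of batches fall short of this limit by a factor of order $\ln n$. A natural next step is an optimizer with the per-step cost of AdaTerm that reaches it.

## Appendix A. Proof of the upper bound

### A.1. Preliminary

If $F(t)=\int e^{itx}\,d\nu(x)$ for a finite complex measure $\nu$ on $\mathbb R$, let $\|F\|_W$ be the total variation norm of $\nu$. This is a Banach algebra norm. It dominates $\sup|F|$ and $\|\operatorname{Im}F\|_W$, and it equals $1$ for a characteristic function.

We use the Carlson–Beurling inequality: if $g$ is Lipschitz with compact support, then $\|g\|_W^2\le\|g\|_2\|g'\|_2$. It follows from Plancherel's theorem and Cauchy–Schwarz with the weight $a^2+x^2$, optimized over $a$.

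The next lemma is a quantitative intermediate value theorem. Its proof uses the classical technique of exponentiating a conjugate function, as in [26]. Green and Konyagin [27] prove an intermediate value theorem for the same norm modulo a prime, by different methods.

**Lemma A.1 (Crossings are not too brief).** Let $F$ be real with $\|F\|_W\le\Lambda$, and let $\Delta>0$. For every $a\in\mathbb R$, the set
$$E_a=\{t\in\mathbb R:|\Delta t+F(t)-a|<\pi/2\}$$
has Lebesgue measure at least $e^{-2\Lambda}/\Delta$.

*Proof.* Since $F$ is real, its measure satisfies $\nu(-E)=\overline{\nu(E)}$. On the closed upper half-plane, define
$$H(z)=\nu(\{0\})+2\int_{(0,\infty)}e^{izx}\,d\nu(x),\qquad G(z)=\Delta z+H(z)-a.$$
The function $H$ is continuous, analytic in the interior, and bounded by $\Lambda$. On the real line, $\operatorname{Re}H=F$. Put
$$U=e^{-\operatorname{Im}G}\cos(\operatorname{Re}G)\,\mathbf 1\{|\operatorname{Re}G|<\pi/2\}.$$
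This function is continuous and nonnegative. Wherever it is positive, it equals the harmonic function $\operatorname{Re}e^{iG}$. Hence it is subharmonic. Moreover $U\le e^\Lambda$, and $U$ vanishes on $\mathbb R\setminus E_a$.

Along the line $\operatorname{Im}z=1/\Delta$, the function $\operatorname{Re}G$ runs continuously from $-\infty$ to $\infty$. At one of its zeros $z_0$, we have $U(z_0)\ge e^{-1-\Lambda}$.

A bounded subharmonic function that is continuous up to the real line is at most the Poisson integral of its boundary values. The Poisson kernel at $z_0$ is at most $\Delta/\pi$. Therefore $e^{-1-\Lambda}\le e^\Lambda|E_a|\Delta/\pi$, and the claim follows since $\pi>e$. ∎

### A.2. Bound of the phase

**Lemma A.2.** Let $d=1$ and $P\in\mathcal P(\mu)$, and put $r=|\phi_P|$. There is a real function $f$ with $\|f\|_W\le6\varepsilon/\gamma$ such that, for $|t|\le T$:

1. $\phi_P(t)=r(t)e^{i(\mu t+f(t))}$;
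2. $r(t)\ge1-2\varepsilon-\sigma^2t^2/2$;
3. if $r(t)\le1-2\varepsilon$, then $|f(t)|\le4\sigma\sqrt\varepsilon\,|t|/\gamma$.

*Proof.* By translation, assume $\mu=0$. Then $|\phi_D(t)-1|\le\sigma^2t^2/2$ and $|\phi_D'(t)|\le\sigma^2|t|$.

Let $\chi$ be the trapezoid equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. The function $g(t)=(\phi_D(t)-1)\chi(t/T)$ is supported on an interval of length $4T$, with $|g|\le2\sigma^2T^2$ and $|g'|\le4\sigma^2T$. Thus
$$\|g\|_W\le\sqrt{32}\,\sigma^2T^2\le\gamma\varepsilon.$$

Set $\alpha=\varepsilon/(1-\varepsilon)$ and $h=g+\alpha\phi_Q$. Since $\alpha\le2\varepsilon\le1-\gamma$, we have $\|h\|_W\le\min\{3\varepsilon,1-\gamma/2\}$. Define $f=\operatorname{Im}\log(1+h)$ by the power series. Then
$$\|f\|_W\le\frac{\|h\|_W}{1-\|h\|_W}\le\frac{6\varepsilon}\gamma.$$

On $[-T,T]$ we have $\phi_P=(1-\varepsilon)(1+h)$ and $|h|\le\alpha+\zeta$, where $\zeta=\sigma^2t^2/2\le\varepsilon$. This proves the first two claims.

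If $r(t)\le1-2\varepsilon$, then $|1+h|\le1-\alpha$, so $\operatorname{Re}h\le-\alpha$. Hence
$$(\operatorname{Im}h)^2\le(\alpha+\zeta)^2-\alpha^2\le5\varepsilon\zeta.$$
Finally, $|f|\le|\operatorname{Im}h|/(1+\operatorname{Re}h)$ and $1+\operatorname{Re}h\ge\gamma/2$, which gives the third claim. ∎

### A.3. Bound of the separation

**Lemma A.3.** Let $\lambda\ge1$, $P\in\mathcal P(\mu)$ and $P'\in\mathcal P(\mu')$. If $\|\mu-\mu'\|\ge60\gamma^{-3/2}\sigma\sqrt\varepsilon$, then
$$\|\phi_P^b-\phi_{P'}^b\|_*>\rho/6.$$

*Proof.* Project onto the direction of $\mu-\mu'$. We may then assume $d=1$ and $\mu>\mu'$. Take $r,f$ and $r',f'$ from Lemma A.2, and set
$$\Delta=b(\mu-\mu'),\quad F=b(f-f'),\quad\Lambda=12\lambda/\gamma,\quad T_0=T/\sqrt\lambda.$$
Then $\|F\|_W\le\Lambda$, and the hypothesis gives
$$\Delta T\ge2\Lambda,\qquad\Delta T_0\ge24,\qquad\Delta\ge16b\sigma\sqrt\varepsilon/\gamma.$$
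On $[-T,T]$, the phase difference between $\phi_P^b$ and $\phi_{P'}^b$ is $\Phi(t)=\Delta t+F(t)$.

Let $a$ be an odd multiple of $\pi$ in $(0,\Delta T_0/4]$, and let $t\in E_a$. Then $|\Phi(t)|\le\Delta T_0/2$. It follows that $\Delta|t|\le\Delta T_0/2+\Lambda\le\Delta T$, so $|t|\le T$. Since $\cos\Phi(t)\le0$,
$$|\phi_P(t)^b-\phi_{P'}(t)^b|\ge\max\{r(t),r'(t)\}^b.$$

We claim that the right side is at least $\rho/2$. This is clear if $r(t)$ or $r'(t)$ exceeds $1-2\varepsilon$. Otherwise, part 3 of Lemma A.2 gives $|F(t)|\le\Delta|t|/2$. Then $\Delta|t|/2\le|\Phi(t)|\le\Delta T_0/2$, so $|t|\le T_0$. Part 2 now gives
$$r(t)\ge1-2\varepsilon-\frac\gamma{12b}\ge(1-2\varepsilon)\Big(1-\frac1{12b}\Big),$$
and the claim follows.

There are at least $\Delta T_0/(12\pi)$ choices of $a$, and the sets $E_a$ are disjoint. By Lemma A.1, their union has length at least $T_0e^{-2\Lambda}/(12\pi)$. The density of $\omega$ on $[-T,T]$ is at least $1/(2\pi T)$. Hence the union has $\omega$-measure at least
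$$\frac{e^{-2\Lambda}}{24\pi^2\sqrt\lambda}\ge e^{-30\lambda/\gamma}\ge e^{-q}.$$
The $L^q(\omega)$ norm of the difference is therefore at least $\rho/(2e)>\rho/6$. ∎

### A.4. Bound of the sampling error

**Lemma A.4.** For every law $P$, with probability at least $1-\delta$,
$$\|\hat\phi-\phi_P^b\|_*\le C\sqrt{\big(dq\ln n+\ln(1/\delta)\big)/n}.$$

*Proof.* Changing one $S_j$ changes the left side by at most $2/n$. By McDiarmid's inequality, it suffices to bound its expectation. By symmetrization, the expectation is at most $(2/n)\,\mathbb E\sup_{\|v\|=1}Z_v$, where
$$Z_v=\Big\|\sum_j\xi_je^{it\langle v,S_j\rangle}\Big\|_{L^q(\omega)}$$
and the $\xi_j$ are independent uniform signs.

Condition on the sample. For $\mathbf j\in\{1,\dots,n\}^q$, put $S_{\mathbf j}=\sum_{l=1}^q(-1)^lS_{j_l}$. Since $q$ is even and $\int e^{itx}\,d\omega(t)=e^{-T|x|}$,
$$Z_v^q=\sum_{\mathbf j}\xi_{j_1}\cdots\xi_{j_q}\,e^{-T|\langle v,S_{\mathbf j}\rangle|}.$$

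Call two directions equivalent if all the integers $\lfloor n^qe^{-T|\langle v,S_{\mathbf j}\rangle|}\rfloor$ agree. For equivalent directions, the values of $Z_v^q$ differ by at most $1$, and hence so do the values of $Z_v$.

These integers are determined by the signs of the $2n^{2q}$ affine functions
$$v\mapsto\langle v,S_{\mathbf j}\rangle\pm T^{-1}\ln(n^q/l),\qquad 1\le l\le n^q.$$
A family of $N$ affine functions on $\mathbb R^d$ has at most $(2N+1)^d$ sign patterns. So there are at most $(5n^{2q})^d\le e^p$ classes, where $p=\lceil4dq\ln n\rceil\ge q$.

For each fixed $v$, Jensen's and Khintchine's inequalities give $\mathbb E_\xi Z_v^p\le(pn)^{p/2}$. Summing over one representative of each class yields
$$\mathbb E_\xi\sup_vZ_v\le1+e\sqrt{pn}.$$
This proves the lemma. ∎

### A.5. Proof of Theorem 4.2

By (1) and Lemma A.4, $\|\hat\phi-\phi_P^b\|_*<\rho/12$ with probability at least $1-\delta$. On this event, Algorithm 1 finds a feasible pair. Every feasible pair satisfies $\|\phi_P^b-\phi_{P'}^b\|_*<\rho/6$, so Lemma A.3 gives the claimed bound. ∎

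## Appendix B. Proof of the lower bound

### B.1. Preliminary

For a finite positive measure $\nu$ on $\mathbb Z$, let $\mathrm{CP}(\nu)$ be the compound Poisson law with characteristic function $\exp(\hat\nu(t)-\nu(\mathbb Z))$. The following lemma turns a pointwise estimate into a $\chi^2$ estimate by adding, on average, one outlier per batch.

**Lemma B.1.** Let $p_0,p_1$ be laws on $\mathbb Z\cap[-J,J]$, and let $U$ be uniform on $\mathbb Z\cap[-2J,2J]$. Then
$$\chi^2\big(p_1*\mathrm{CP}(U)\,\big\|\,p_0*\mathrm{CP}(U)\big)\le2(4J+1)\sum_k(p_1(k)-p_0(k))^2.$$

*Proof.* For $h\ge0$, let $\Psi(f,h)=\sum_kf(k)^2/h(k)$. This functional is jointly convex, homogeneous of degree one, translation invariant and decreasing in $h$. In particular, it is subadditive, and it does not increase when both arguments are convolved with the same probability law.

Put $f=p_1-p_0$ and $\pi_j=e^{-1}/j!$. Then
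$$f*\mathrm{CP}(U)=\sum_{j\ge0}\pi_j\,f*U^{*j},\qquad p_0*\mathrm{CP}(U)\ge\sum_{j\ge0}\pi_{j+1}\,(p_0*U)*U^{*j}.$$
The divergence is therefore at most
$$\sum_{j\ge0}\frac{\pi_j^2}{\pi_{j+1}}\,\Psi(f,p_0*U)=2\Psi(f,p_0*U).$$
Finally, $p_0*U=1/(4J+1)$ on the support of $f$. ∎

### B.2. The two laws

Assume that $\lambda$ is large, and put $m=\lceil\lambda\rceil$. Start from the $2\pi$-periodic function equal to $t$ on $(-\pi,\pi)$. Convolve it $m$ times with the uniform density on $[-m^{-2},m^{-2}]$. The resulting function $s$ satisfies $s(t)=t$ for $|t|\le\pi-1/m$, and
$$is(t)=\sum_{k\ne0}c_ke^{ikt},\qquad c_k=\frac{(-1)^{k+1}}k\Big(\frac{\sin(k/m^2)}{k/m^2}\Big)^m.$$

Let $\nu_0(k)=\max\{c_k,0\}$ and $\nu_1(k)=\max\{-c_k,0\}$, so that $\hat\nu_0-\hat\nu_1=is$. The sequence $c_k$ is odd, and $|c_k|\le|k|^{-1}\min\{1,(m^2/|k|)^m\}$. Hence both measures have the same mass $A\le2+2\ln m$. Each has mass at most $m^{-m}$ outside $[-m^3,m^3]$.

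Set $J=m^5+1$, and take $U$ as in Lemma B.1. Let $\varepsilon'=\varepsilon-(A+1)/b>0$. Let $B$ put mass $1-\varepsilon'$ at $0$ and mass $\varepsilon'/2$ at each of $\pm1$. For $i\in\{0,1\}$, define
$$P_i=\delta_{i/b}*B*\mathrm{CP}\big((\nu_i+U)/b\big).$$
Since
$$P_i(\{i/b\})\ge(1-\varepsilon')e^{-(A+1)/b}\ge1-\varepsilon,$$
the law $P_i$ is an $\varepsilon$-contamination of the point mass at $i/b$. Its batch sum has law
$$P_i^{*b}=R_i*\mathrm{CP}(U),\qquad R_i=\delta_i*B^{*b}*\mathrm{CP}(\nu_i).$$
Both $R_0$ and $R_1$ are supported on $\mathbb Z$.

### B.3. Bound of the distance

By construction, $\hat R_1(t)=\hat R_0(t)\exp\big(\sqrt{-1}\,(t-s(t))\big)$. The two transforms thus agree for $|t|\le\pi-1/m$. For $\pi-1/m\le|t|\le\pi$,
$$0<\hat B(t)\le1-2\varepsilon'+\frac{\varepsilon}{2m^2}\le1-2\varepsilon+\frac{2A+3}b.$$
Since $|\hat R_i|\le\hat B^b$, Fourier inversion gives
$$\sup_k|R_0(k)-R_1(k)|\le2\rho\,e^{(2A+3)/\gamma}\le\lambda^C\rho.\tag{3}$$

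We next truncate. The number of jumps in one batch, counting those from $B$, $\nu_i$ and $U$, is a sum of independent Bernoulli and Poisson variables with total mean $\lambda$. It reaches $m^2$ with probability at most $\lambda^{m^2}/(m^2)!\le m^{-m}$.

So, outside an event of probability $2m^{-m}$, there are at most $m^2$ jumps and every jump from $\nu_i$ has size at most $m^3$. In that case the $R_i$ component lies in $[-J,J]$. Also, each of the $b$ individual samples lies in $[-J',J']$, where $J'=3m^7$.

Let $\bar R_i$ be $R_i$ with its mass outside $[-J,J]$ moved to $0$. Let $\bar P_i$ be $P_i$ with its mass outside $[-J',J']$ moved to $i/b$. Then $\bar P_i$ is still an $\varepsilon$-contamination of $\delta_{i/b}$, and
$$\mathrm{TV}\big(\bar P_i^{*b},\ \bar R_i*\mathrm{CP}(U)\big)\le4m^{-m}.$$

Since $\rho\ge e^{-2\lambda/\gamma}$, the quantity $m^{-m}$ is negligible compared with $\rho^2$. Thus (3) also holds for $\bar R_0,\bar R_1$, with a larger constant. Lemma B.1 bounds the $\chi^2$ divergence between the two laws $\bar R_i*\mathrm{CP}(U)$ by $\lambda^{C_1}\rho^2$, for a constant $C_1$.

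### B.4. Proof of Theorem 4.3

We use Pinsker's inequality and $\mathrm{KL}\le\chi^2$. The total variation distance between $n$ batches from $\bar P_0$ and $n$ batches from $\bar P_1$ is at most
$$8nm^{-m}+\sqrt{n\lambda^{C_1}\rho^2/2}.$$
If $n\le\lambda^{-C_1-1}\rho^{-2}$ and $\lambda$ is large, this is at most $1/3$.

Rescale both laws by $M/J'$. They are then supported in $[-M,M]$, and their clean means differ by
$$\frac M{bJ'}=\frac{\varepsilon M}{3\lambda m^7}\ge\frac{2\varepsilon M}{\lambda^9}.$$
The two error probabilities of any test between these laws sum to at least $2/3$. Applying this to the test that selects the mean closest to $\hat\mu$ proves the theorem. ∎

## Appendix C. Proof of the polynomial-time bound

We use the batch sums to simulate a reweighting of the individual gradients, which are never observed. The resulting convex program plays the role of the semidefinite program in [13]. Treating a few top eigendirections separately is an idea from [12, 28].

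Rescale so that $\sigma=1$. Then $M\ge1$, $\|\mu\|\le2M$ and $1/\varepsilon\le b$. Constants may now depend on $\kappa$, and "polynomial" means polynomial in $\Pi=dbM/\delta$.

There will be polynomially many estimation calls. Each uses fresh randomness and has failure probability at most $\delta$ divided by their number. We work on the event that all of them succeed.

### C.1. Evaluation of $\phi_P$

Put $\tau=\sqrt{\kappa\gamma\varepsilon}$. For $\|t\|\le\tau$, the number $e^{-i\langle t,\mu\rangle}\phi_P(t)$ lies within $\varepsilon+\tau^2/2$ of $1-\varepsilon$. Its real part is therefore at least
$$(1-2\varepsilon)(1-\kappa\varepsilon/2)\ge(1-2\varepsilon)^{1+\kappa}\ge\gamma^2.$$
Let $\vartheta$ be the continuous argument of $\phi_P$ on this ball, with $\vartheta(0)=0$. Then
$$|\vartheta(t)-\langle t,\mu\rangle|\le2\varepsilon/\gamma^2,\qquad\|\nabla\vartheta(t)\|\le M/\gamma^2.\tag{4}$$

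Given $t$, divide the segment from $0$ to $t$ into $\lceil bM/\gamma^2\rceil$ equal pieces. The phase $b\vartheta$ changes by at most $1$ on each piece.

Let $\eta'\le1/2$ be inverse-polynomial. By Hoeffding's inequality, a polynomial times $\rho^{-2(1+\kappa)}$ batches suffice to estimate $\phi_P^b$ at all the division points with relative error $\eta'$. Each argument is then accurate to within $\pi/4$. Since $1+\pi/2<\pi$, we can unwrap the arguments successively from $0$. This gives $\vartheta(t)$ and $\phi_P(t)$ to accuracy $O(\eta')$.

All remaining work consists of polynomially many such calls and arithmetic operations.

### C.2. Evaluation of weighted moments

Suppose that we know a point $m$ and a number $R\le CM$ with $\|m-\mu\|\le R$. Let $k=\lceil C_0\ln\Pi\rceil$ for a large constant $C_0$. If $d\le k$, we take $V=\mathbb R^d$ and use only Section C.4. Otherwise, set
$$s^2=1+\frac{R^2}k,\qquad a=\frac{\tau^2}{24ks^2},\qquad\mathcal K=\{A:0\preceq A\preceq aI,\ \operatorname{tr}A\le ka\}.$$

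For $A\in\mathcal K$, put $Y=X-m$ and $w=\exp(-Y^\top AY/2)$, and define
$$u(A)=\mathbb E_P[wY],\qquad B(A)=\mathbb E_P[wYY^\top].$$
Let $\psi(t)=e^{-i\langle t,m\rangle}\phi_P(t)$. For $t\sim N(0,A)$, we have $w=\mathbb E_te^{i\langle t,Y\rangle}$, and hence
$$u(A)=-i\,\mathbb E_t\nabla\psi(t),\qquad B(A)=-\mathbb E_t\nabla^2\psi(t).$$

Since $\mathbb Ee^{\|t\|^2/(4a)}\le e^{k/2}$ and $6ka\le\tau^2/4$, we have $\Pr(\|t\|>\tau/2)\le e^{-k}$. Derivatives of $\psi$ of order $j\le3$ are bounded by $CM^j$. Discarding the event $\|t\|>\tau/2$ therefore costs at most $CM^2e^{-k}$.

On the complementary event, finite differences and Section C.1 give the derivatives to any inverse-polynomial accuracy. Averaging over polynomially many $t$, we obtain $\hat u$ and a symmetric $\hat B$ with errors at most $\eta=\varepsilon/10$, in Euclidean and operator norm respectively.

### C.3. Bound of the error outside a small subspace

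The function $\mathcal J(A)=2\,\mathbb E_Pw$ takes values in $[0,2]$ and has gradient $-B(A)$. Its second derivative along any segment in $\mathcal K$, parametrized by $[0,1]$, is at most $CM^4$.

Run the following Frank–Wolfe iteration from $A=0$. Let $V$ be the span of the top $k$ eigenvectors of $\hat B$, and let $A'$ be $a$ times the orthogonal projector onto $V$. Stop if $\langle A'-A,\hat B\rangle\le\varepsilon$. Otherwise, move a fraction $c\varepsilon/M^4$ of the way to $A'$.

Whenever we move, $\langle A'-A,B(A)\rangle\ge\varepsilon-2\eta\ge\varepsilon/2$. So $\mathcal J$ decreases by at least $c'\varepsilon^2/M^4$, and the iteration stops after polynomially many steps.

Consider the final $A$, and write $u=u(A)$ and $B=B(A)$. We have
$$\mathbb E_D[Y^\top AY]\le ka+aR^2=\tau^2/24\le\varepsilon.\tag{5}$$
Also, $wY^\top AY\le1$ pointwise. Thus $\langle A,B\rangle\le2\varepsilon$, and the stopping rule gives $\langle A',\hat B\rangle\le4\varepsilon$. The $k$th largest eigenvalue of $\hat B$ is therefore at most $4\varepsilon/(ka)$. Consequently,
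$$v^\top Bv\le Cs^2\quad\text{for every unit vector }v\perp V.$$

Fix such a $v$, and put $\beta=\langle v,\mu-m\rangle$ and $c_w=(1-\varepsilon)\mathbb E_Dw$. By (5), $\mathbb E_D(1-w)\le\varepsilon$, so $c_w\in[1-2\varepsilon,1]$. We have
$$\langle v,u\rangle=c_w\beta-(1-\varepsilon)\,\mathbb E_D[(1-w)\langle v,X-\mu\rangle]+\varepsilon\,\mathbb E_Q[w\langle v,Y\rangle].$$
By Cauchy–Schwarz, the last two terms are at most $\sqrt\varepsilon$ and $\sqrt{\varepsilon\,v^\top Bv}$ in absolute value. Cauchy–Schwarz also gives $|\langle v,u\rangle|\le\sqrt{v^\top Bv}\le Cs$. Since $c_w\ge\gamma$, it follows that $|\beta|\le Cs$. Therefore
$$|\langle v,u\rangle-\beta|\le Cs\sqrt\varepsilon+2\varepsilon|\beta|\le C's\sqrt\varepsilon.$$
Thus $m+\hat u$ estimates the $V^\perp$ component of $\mu$ with error at most $Cs\sqrt\varepsilon$.

### C.4. Bound of the error inside the subspace

A grid gives a $1/2$-net of the unit sphere of $V$ with $e^{O(k)}$ points, which is polynomial. For each point $v$ of the net, estimate $\vartheta(\tau v)/\tau$. By (4), this gives $\langle v,\mu\rangle$ to within $C\sqrt\varepsilon$.

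Use linear programming to find $z\in V$ that agrees with all these estimates to within the same tolerance. The projection of $\mu$ onto $V$ is feasible. By the net property, $z$ is within $4C\sqrt\varepsilon$ of that projection.

### C.5. Proof of Theorem 4.5

Combining the two components gives a point $m'$ with
$$\|m'-\mu\|\le C_1s\sqrt\varepsilon\le C_1\sqrt\varepsilon+C_1R/\sqrt k,$$
where $C_1$ does not depend on $C_0$. Choose $C_0$ so large that $k\ge4C_1^2$. We may then replace $(m,R)$ by $(m',\,C_1\sqrt\varepsilon+R/2)$.

Start from $m=0$ and $R=2M$. After $O(\ln\Pi)$ rounds, $R\le3C_1\sqrt\varepsilon$. The total cost is a polynomial times $\rho^{-2(1+\kappa)}$. ∎

## Appendix D. Proofs of the corollaries

**Corollary 4.4.** Put $x=\varepsilon(b-b^\star)$. Then $x\le\lambda\le x+\frac14\ln n$ and $\rho^{-2}=n(1-2\varepsilon)^{-2x/\varepsilon}$.

If $x\le-C\ln(d\ln n)$, then $\rho^{-2}\le ne^{4x}$, and (1) holds with $\delta=1/n$. If $x\ge C\ln\ln n$, then $\rho^{-2}\ge ne^{4x}$, and (2) holds once $C$ is large enough. In the second case, apply Theorem 4.3 along one coordinate with $M$ arbitrarily large. ∎

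**Corollary 4.6.** We use a Lepski-type argument, as in [29]. For a large constant $C_2$, let
$$\varepsilon_{\min}=C_2\,\frac{d\ln n+\ln(1/\delta)}{nb}.$$
Consider the level $\varepsilon$ and all levels $\varepsilon'=2^{-l}\varepsilon\ge\varepsilon_{\min}$. There are at most $\log_2(2nb)$ of them.

If $\varepsilon'b\ge1$, condition (1) holds at level $\varepsilon'$ by monotonicity. Otherwise, merge groups of $\lceil1/(\varepsilon'b)\rceil$ batches. The new value of $\lambda$ lies in $[1,2]$, and at least $\lfloor n\varepsilon'b/2\rfloor$ batches remain, so (1) holds again.

Each level thus gives an estimate and a ball of radius $C\sigma\sqrt{\varepsilon'}$ around it. With the stated probability, all balls at levels $\varepsilon'\ge\varepsilon_*$ contain $\mu$.

Return the estimate at the smallest level whose ball meets the ball of every higher level. Let $\varepsilon^\circ$ be the smallest level that is at least $\varepsilon_*$. It qualifies, so the selected level is at most $\varepsilon^\circ$ and its ball meets the ball at $\varepsilon^\circ$. The error is at most three times the radius at $\varepsilon^\circ$, and $\varepsilon^\circ\le2\max\{\varepsilon_*,\varepsilon_{\min}\}$. ∎

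**Corollary 4.7.** For the first part, hold each iterate $\theta_k$ fixed for $n$ steps, compute $\hat\mu_k$ by Algorithm 1, and set $\theta_{k+1}=\theta_k-\hat\mu_k/L$. With probability at least $1-K\delta$, all $K$ estimates have error at most $\xi=C\sigma\sqrt\varepsilon$. Smoothness then gives
$$\mathcal L(\theta_{k+1})\le\mathcal L(\theta_k)-\frac{\|\nabla\mathcal L(\theta_k)\|^2}{2L}+\frac{\xi^2}{2L}.$$
Summing over $k$ yields
$$\min_{k\le K}\|\nabla\mathcal L(\theta_k)\|^2\le\frac{2L(\mathcal L(\theta_1)-\inf\mathcal L)}K+\xi^2.$$
Returning the iterate with the smallest $\|\hat\mu_k\|$ adds at most $2\xi$ to the gradient norm.

For the second part, draw the data from the laws in Theorem 4.3. Then $g_j=\theta_j-\bar z_j$, where $\bar z_j$ is the batch mean. The output of any optimizer is therefore a randomized function of the $n$ batch means. Since $\nabla\mathcal L(\theta)=\theta-\mu_i$, Theorem 4.3 applies. ∎
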